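# SYMMETRIC COUNTEREXAMPLES HELP ONLY ON SHORT LISTS: THE COST OF DETERMINISM FOR EVERY CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, for every finite binary class, the deterministic complexity of proper learning from equivalence queries against the worst symmetric counterexample generator. The randomized complexity was known to be $\Theta(d)$, where $d$ is the Littlestone dimension, and separations from it were known on singleton classes. Under target reselection, we show that the deterministic complexity equals Angluin's adversarial query complexity exactly. With a fixed target it is $\Theta(\tau)$, where $\tau$ is the least $t$ such that $t$ adversarially answered queries can leave at most $2^t$ candidates. The number of remaining candidates also governs bounded randomness. Up to a factor $O(d\log q)$ in queries, learning a fixed target with $q$ queries and $b$ random bits is equivalent to reaching a list of $2^{\Theta(q2^b)}$ candidates against an unrestricted adversary. Under reselection, with $b$ bits per query, the list size is $2^{\Theta(2^b)}$. With unlimited randomness, a countable class has bounded query complexity if and only if $d$ is finite and boundedly many adversarially answered queries can make the list finite. Finally, for deterministic learners under reselection, order mixtures are polynomially as hard as unrestricted adversaries on every finite class.

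## 1 INTRODUCTION

An equivalence query proposes a hypothesis and receives either acceptance or a counterexample (Angluin, 1988). Adversarial counterexamples make even simple classes hard to learn properly. Braverman et al. (2026) therefore studied *symmetric* generators, whose choice of counterexample is unchanged when query and target are exchanged. For every finite class, they proved that the randomized complexity against the worst such generator is $\Theta(d)$. They asked whether deterministic learners can do as well.

Anonymous (2026) showed that they cannot. On $n$ singletons, where $d=1$, a deterministic learner can be forced to make $\Theta(\log n)$ queries with a fixed target and $\Theta(n)$ with a reselected one. This rules out Littlestone dimension as the deterministic complexity measure and leaves the main question open:

> Which property of a class determines its deterministic complexity, and how much randomness does the class require?

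**The organizing principle.** A learner can always work in two phases. It first ignores symmetry and shrinks the set of candidates against arbitrary counterexamples. It then uses symmetry to find the target in the remaining list. We prove that this strategy is optimal, up to the losses in Table 1, for every class. The protocol and the supply of random bits determine how long a list the second phase can handle.

### 1.1 A PHASE DIAGRAM FOR ALL CLASSES

Table 1: If $q$ expected queries suffice against every symmetric generator, then the stated number of adversarially answered queries reaches a list of the stated size. Conversely, symmetry allows such a list to be finished in $O(q)$ queries, up to the constants in the exponents.

| Learner | Target | List size | Adversarial queries | Theorem |
|---|---|---|---|---|
| Deterministic | Reselected | Exact identification | $q$ | 3.1 |
| Deterministic | Fixed | $2^{\Theta(q)}$ | $q$ | 4.1 |
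| $b$ bits in total | Fixed | $2^{\Theta(q2^b)}$ | $O(dq\log q)$ | 5.1 |
| $b$ bits per query | Reselected | $2^{\Theta(2^b)}$ | $O(dq\log q)$ | 5.1 |
| Unrestricted, countable class | Either | Finite | $O(dq\log q)$ | 6.1 |

**Deterministic complexity (Sections 3 and 4).** We characterize it exactly under reselection and within a constant factor for fixed targets. The fixed-target parameter can be exponentially smaller than both $\log|\mathcal H|$ and the adversarial query complexity.

**The number of random bits (Section 5).** A capacity argument shows that either the adversarial game reaches a short list, or there is a hard target distribution with small atoms. This gives lower bounds for every class and every randomness budget.

**Countable classes and order mixtures (Sections 6 and 7).** The same argument characterizes the countable classes with bounded randomized complexity. It also shows that, under reselection, order mixtures do not enlarge deterministic polynomial-query learnability.

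The sharp lower bounds of Sections 3 and 4 use history-dependent generators, which both earlier papers allow. Section 5 gives near-quadratic relations using generators that ignore the history. All results concern query counts, not running time.

## 2 MODEL AND CONVENTIONS

### 2.1 QUERIES, TARGETS, AND RANDOMNESS

Let $\mathcal X$ be a countable set with a fixed enumeration. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least two members. It is finite unless stated otherwise. Its Littlestone dimension $d=\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of points whose label paths are all realized in $\mathcal H$ (Littlestone, 1988). When a point splits a nonempty class of finite dimension, one of the two parts is empty or has smaller dimension. We write $\log$ for $\log_2$.

A concept $c$ *satisfies* the example $e=(x,y)$ if $c(x)=y$, and otherwise *violates* it. Write $\bar e=(x,1-y)$, and let $V[e]$ be the set of members of $V$ that satisfy $e$.

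In each round the learner queries some $h\in\mathcal H$. The query is accepted if it equals the target $c$. Otherwise the generator returns an example satisfied by $c$ and violated by $h$. The *version space* consists of the concepts satisfying all returned examples. Queries may lie outside it. The count $Q$ includes the accepted query.

A generator is *symmetric* if, after every history, the returned point has the same law for $(h,c)$ as for $(c,h)$. It is *memoryless* if it ignores the history. The learner knows the generator. A *fixed* target is chosen once. A *reselected* target is chosen from the version space in each round, before the learner tosses that round's coins.

Each of the following quantities is a supremum over symmetric generators of an infimum over learners of the worst-case value of $\mathbb E Q$.

- $D_k^{\rm fix}(\mathcal H)$: the target is fixed, and the learner initially picks one of $k$ deterministic strategies uniformly.
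- $D_k^{\rm res}(\mathcal H)$: the target is reselected. After each history the learner names $k$ hypotheses, with repetition allowed, and queries a uniformly random entry.
- $R^{\rm fix}(\mathcal H)$ and $R^{\rm res}(\mathcal H)$: randomness is unrestricted.

Thus $k=2^b$ corresponds to $b$ random bits. We omit the subscript in the deterministic case $k=1$.

### 2.2 THE LIST PROFILE

For $V\subseteq\mathcal H$, define

$$\ell_0(V)=|V|,\qquad \ell_{t+1}(V)=\min_{h\in\mathcal H}\ \max_{e\text{ violated by }h}\ell_t(V[e]).$$

This is the smallest list size that a deterministic learner can guarantee after $t$ rejections with arbitrary counterexamples. It is nondecreasing in $V$ and nonincreasing in $t$. Write $\ell_t=\ell_t(\mathcal H)$ and put

$$\mathrm{EQ}(\mathcal H)=\min\{t:\ell_t=0\},\qquad \tau(\mathcal H)=\min\{t:\ell_t\le 2^t\}.$$

The first quantity is the proper query complexity in Angluin's model.

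A set $E$ of examples is *blocking* if every $h\in\mathcal H$ violates one of its members. If $E$ is inclusion-minimal, each $e\in E$ has a *witness*: a concept that violates $e$ and no other member of $E$. Distinct examples have distinct witnesses.

### 2.3 TOURNAMENT GENERATORS

Suppose each $h$ is assigned an example $e(h)$ that it violates. Fix a tournament on $\mathcal H$, so that of any two concepts exactly one *beats* the other. On a pair $\{h,c\}$ in which $c$ beats $h$, the *tournament generator* returns the point of $e(h)$ if $c$ satisfies $e(h)$. Otherwise it returns the first disagreement. This generator is symmetric, and

$$\text{if } c \text{ beats } h \text{ and satisfies } e(h),\text{ then query } h \text{ against target } c \text{ receives } e(h).\tag{1}$$

Both the assignment and the tournament may depend on the preceding queries. The next lemma adapts the random-tournament argument of Erdős (1963) so that $|\mathcal H|$ does not enter the bound.

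**Lemma 2.1 (Tournaments for a family of lists).** *Let $r,m\ge1$ and $n\ge3$ be integers with $n/\ln n>12rm2^m$. Let $\mathcal B$ be a family of at most $n^r$ subsets of $\mathcal H$, each of size at least $n/2$. There is a tournament such that, for every $B\in\mathcal B$ and every $S\subseteq\mathcal H$ with $|S|\le m$, some $c\in B\setminus S$ beats every member of $S$.*

*Proof.* Shrink each $B$ to $\lceil n/2\rceil$ members and let $U$ be the union of these sets. Then $|U|+1\le n^{r+1}$. Let members of $U$ beat all nonmembers. Orient the pairs inside $U$ independently and uniformly, and the remaining pairs arbitrarily.

There are at most $n^{r+(r+1)m}\le n^{3rm}$ pairs $(B,S\cap U)$. The hypothesis gives $m\le n/4$, so $|B\setminus S|\ge n/4$. Each member of $B\setminus S$ beats all of $S$ with probability at least $2^{-m}$, independently of the others. A given pair therefore fails with probability at most $\exp(-n2^{-m}/4)<n^{-3rm}$. A union bound finishes the proof. □

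Since $\ln n<\sqrt n$, the hypothesis holds whenever

$$n\ge(12rm2^m)^2.\tag{2}$$

## 3 UNDER RESELECTION, SYMMETRY SAVES NO QUERIES

**Theorem 3.1 (Exact deterministic complexity).** *Every finite class satisfies*

$$D^{\rm res}(\mathcal H)=\mathrm{EQ}(\mathcal H).$$

*Proof.* An optimal adversarial learner gives the upper bound. For the lower bound, let $v=\mathrm{EQ}(\mathcal H)\ge2$. For query sequences $\sigma$ of length at most $v-2$, we construct sets $V_\sigma$ with

$$\ell_{v-1-|\sigma|}(V_\sigma)\ge1,$$

starting from $V_\varnothing=\mathcal H$.

Suppose $s=v-1-|\sigma|\ge2$. Each $h\in\mathcal H$ violates an example $e_\sigma(h)$ such that $V_{\sigma h}:=V_\sigma[e_\sigma(h)]$ has $\ell_{s-1}(V_{\sigma h})\ge1$. A set with at most one member has $\ell_1=0$, so $|V_{\sigma h}|\ge2$. Also $h\notin V_{\sigma h}$.

Offer to $h$ the unordered pairs $\{h,c\}$ with $c\in V_{\sigma h}$. Every hypothesis is offered at least two pairs, and every pair is offered to at most two hypotheses. Any $j$ hypotheses are thus offered at least $j$ pairs. By Hall's theorem, we can assign *distinct* pairs $\{h,c_\sigma(h)\}$ to all $h\in\mathcal H$.

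After queries $\sigma$, let the generator return the point of $e_\sigma(h)$ on the pair $\{h,c_\sigma(h)\}$, whichever member is the target. In all other cases it returns the first disagreement. Because the assigned pairs are distinct, this defines a symmetric generator.

The environment can predict a deterministic learner's next query $h$, and it selects $c_\sigma(h)$. The version space becomes $V_{\sigma h}$. After $v-2$ such rejections it still has $\ell_1\ge1$, and hence two members. The environment can then force one more rejection, so $Q\ge v$. □

On $n$ singletons the value is exactly $n$. The memoryless generator of Anonymous (2026, Theorem 3.1) gave $(n+3)/2$.

## 4 FIXED TARGETS: A CONSTANT-FACTOR CHARACTERIZATION

**Theorem 4.1 (Deterministic fixed-target complexity).** *For every finite class, with $\tau=\tau(\mathcal H)$,*

$$\tau-3\log\tau-7\ \le\ D^{\rm fix}(\mathcal H)\ \le\ 3\tau+2.$$

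*Proof.* Theorem 4.4 of Anonymous (2026) states that a fixed target in a finite class $V$ can be learned deterministically and properly, against any known symmetric generator, in $\lceil2\log|V|\rceil+2$ expected queries. Use $\tau$ queries to reach $|V|\le2^\tau$, and apply that theorem to the continuation of the generator. This gives the upper bound.

For the lower bound we show that, for every integer $T\ge1$,

$$\ell_T\ge64T^32^T\quad\Longrightarrow\quad D^{\rm fix}(\mathcal H)\ge T+1.\tag{3}$$

Put $n_0=64T^32^T$. Since $\ln n_0<5T$, every $n\ge n_0$ meets the hypothesis of Lemma 2.1 with $r=m=T$. We first find some $n\ge n_0$ and a rule for answering $T$ queries that can end in at most $n^T$ version spaces, each of size at least $n/2$.

*Case 1: some minimal blocking set $E$ has more than $n_0$ members.* Take $n=|E|$, and answer each query with the first member of $E$ that it violates. There are at most $n^T$ answer sequences. Each is satisfied by at least $n-T\ge n/2$ witnesses.

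*Case 2: every minimal blocking set has at most $n_0$ members.* Take $n=n_0$. With $s$ rounds remaining, maintain $\ell_s(V)\ge n$. The examples $e$ with $\ell_{s-1}(V[e])\ge n$ then form a blocking set. Choose a minimal blocking subset, depending only on $(V,s)$, and answer with its first member violated by the query. There are at most $n^T$ answer sequences, and each leaves at least $n$ concepts.

In either case, apply Lemma 2.1 to the final version spaces. Form the tournament generator of this tournament and the answering rule.

Given a deterministic learner, simulate it against the answering rule for $T$ rounds. Some concept $c$ in the resulting version space beats all $T$ queries. By (1) and induction on the round, the real run with fixed target $c$ reproduces the simulation. It contains $T$ rejections, which proves (3).

Finally, write $D=D^{\rm fix}(\mathcal H)$ and take $T=\lfloor D\rfloor$. By (3), $\ell_T<2^{T+3\log T+6}$. Monotonicity of the profile gives $\tau\le D+3\log D+7$. If $D\le\tau$, this implies the stated lower bound, and otherwise that bound is immediate. □

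**Example 4.2 (The familiar parameters do not determine $\tau$).** On points $a_1,\dots,a_m$ and $b_1,\dots,b_{2^m}$, with $m\ge2$, consider the set systems

$$\mathcal F_m=\{\{a_i\}\}_i\cup\{\{a_i,b_j\}\}_{i,j},\qquad \mathcal F'_m=\{\{a_i\}\}_i\cup\{\{a_1,b_j\}\}_j.$$

Both have dimension at most two and $2^{\Theta(m)}$ members. Both have $\mathrm{EQ}=\Theta(m)$. Indeed, the examples $(a_i,0)$ force $m$ queries, while querying the sets $\{a_i\}$ in turn either ends the run or produces a positive example, after which $O(m)$ queries suffice.

In $\mathcal F_m$, any $m-1$ of the examples $(a_i,0)$ leave more than $2^m$ concepts, so $\tau\ge m$. In $\mathcal F'_m$, the query $\{a_1\}$ leaves fewer than $m$ concepts, so $\tau\le\lceil\log m\rceil$. Their deterministic fixed-target complexities are therefore $\Theta(m)$ and $O(\log m)$.

## 5 THE NUMBER OF RANDOM BITS

For an integer $q\ge1$, put $t^*=\lfloor32dq\ln(32q)\rfloor+1$.

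**Theorem 5.1 (Queries versus randomness).** *For every finite class and all integers $k,q\ge1$ and $t\ge0$, the following hold.*

1. *With a fixed target,*
$$D_k^{\rm fix}\le t+3(d+1)+\frac3k\log(1+\ell_t).$$
*Conversely, $D_k^{\rm fix}\le q$ implies $\ell_{t^*}<2^{16kq}$. This holds even if the bound $q$ is assumed only for memoryless generators.*

2. *Under reselection, $\ell_t\le2^{k/8}$ implies $D_k^{\rm res}\le t+4(d+1)$. Conversely, $D_k^{\rm res}\le q$ implies $\ell_{t^*}<2^{10k}$. If the bound $q$ is assumed only for memoryless generators, then $\ell_{t^*}<9q^22^{10k}$.*

*In every converse, $d\le2q$, so $t^*=O(q^2\log(2q))$.*

**Corollary 5.2 (Randomness required by a class).** *Let $q\ge12(d+1)$ and $\Lambda_t=\log(1+\ell_t)$. The least values of $k$ with $D_k^{\rm fix}\le q$ and with $D_k^{\rm res}\le q$ satisfy, respectively,*

$$\frac{\Lambda_{t^*}}{16q}\le k^{\rm fix}\le1+\frac{12\Lambda_{\lfloor q/2\rfloor}}q,\qquad\qquad \frac{\Lambda_{t^*}}{10}\le k^{\rm res}\le1+8\Lambda_{\lfloor q/2\rfloor}.$$

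This follows by taking $t=\lfloor q/2\rfloor$. The number of bits is thus governed by $\log\log$ of the list size, and fixing the target saves about $\log q$ bits.

### 5.1 SHORT LISTS OR DIFFUSE HARD DISTRIBUTIONS

Against a randomized learner, one target must withstand many possible runs. We therefore need a hard target *distribution*. Its atoms must be small, so that many targets remain available to Lemma 2.1.

We state the next lemma for countable classes and allow $L=\infty$, with $1/\infty=0$. Measures are finitely additive and defined on all subsets. For finite $\mathcal H$ they are ordinary weight vectors.

**Lemma 5.3 (Capacity dichotomy).** *Let $\mathcal H$ be countable with $d<\infty$. Let $K\ge1$ be an integer and $L\in\{1,2,\dots,\infty\}$. At least one of the following holds.*

- *(a) Against arbitrary counterexamples, a deterministic learner ensures that fewer than $L$ concepts remain after $\lfloor2Kd\ln(2K)\rfloor+1$ rejections.*
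- *(b) There is a probability measure $P$ on $\mathcal H$, with $P(\{c\})\le1/L$ for all $c$, such that the examples violated with $P$-probability at most $1/K$ form a blocking set.*

*Proof.* Put $\gamma=2K$. Call a nonnegative measure $\mu$ *admissible* if

$$\mu(\{c\})\le1/L\quad\text{for all }c,\qquad \mu(U)\le\gamma^{\mathrm{Ldim}(U)}\quad\text{for all nonempty }U\subseteq\mathcal H.$$

Let $\mathrm{cap}(V)$ be the maximum of $\mu(V)$ over admissible $\mu$. The maximum exists because the admissible measures form a closed subset of the compact product $[0,\gamma^d]^{2^{\mathcal H}}$. Restriction preserves admissibility, so a maximizer can be taken to vanish outside $V$.

Capacity is monotone, and $\mathrm{cap}(\mathcal H)\le\gamma^d$. If $|V|\ge L$, then $\mathrm{cap}(V)\ge1$. For finite $L$, use the uniform distribution on $L$ members. For $L=\infty$, use the $0/1$ measure of a nonprincipal ultrafilter containing $V$.

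The main property is that capacity is nearly additive across any example:

$$\mathrm{cap}(V[e])+\mathrm{cap}(V[\bar e])\le(1+1/\gamma)\,\mathrm{cap}(V).\tag{4}$$

To see this, take maximizers $\mu_0$ and $\mu_1$ that vanish outside $V[e]$ and $V[\bar e]$, respectively. If $U$ has dimension $j$, then one of $U[e]$ and $U[\bar e]$ is empty or has dimension below $j$. Hence $(\mu_0+\mu_1)(U)\le\gamma^j+\gamma^{j-1}$. The two measures live on disjoint sets, so their sum still has atoms at most $1/L$. Thus $(\mu_0+\mu_1)/(1+1/\gamma)$ is admissible, which proves (4).

Suppose (b) fails, and let the version space $V$ have $\mathrm{cap}(V)\ge1$. Take a maximizer $\mu$ vanishing outside $V$, and put $P=\mu/\mathrm{cap}(V)$. Its atoms are at most $1/L$. Since (b) fails, there is an $h\in\mathcal H$ such that every example $e$ violated by $h$ has $P(V[\bar e])>1/K$. Query this $h$. Whatever example $e$ is returned,

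$$\mathrm{cap}(V[\bar e])\ge\mu(V[\bar e])>\mathrm{cap}(V)/K.$$

By (4), $\mathrm{cap}(V[e])\le(1-\frac1{2K})\,\mathrm{cap}(V)$. After more than $2Kd\ln\gamma$ rejections the capacity is below one, so $|V|<L$. □

For finite $\mathcal H$, a *$(K,n)$-fingerprint* is a blocking set $E$ with $|E|\le n$, together with a distribution $P$ with atoms at most $1/n$, such that each $e\in E$ is violated with probability at most $1/K$. It refines the approximate fingerprints of Angluin (1990) by bounding the atoms and the number of examples. By a union bound, every blocking subset of $E$ has at least $K$ members.

**Corollary 5.4.** *If $L\ge1$ is an integer and $\ell_t\ge L$ for $t=\lfloor2Kd\ln(2K)\rfloor+1$, then $\mathcal H$ has a $(K,n)$-fingerprint for some $n\ge L$.*

*Proof.* Alternative (b) holds. Pass to a minimal blocking subset $E$ of the examples in (b). If $|E|\le L$, take $n=L$. Otherwise take $n=|E|$ and replace $P$ by the uniform distribution on one witness for each member of $E$. Each example is then violated with probability $1/|E|$, and $|E|\ge K$ by a union bound under the original $P$. □

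### 5.2 FROM FINGERPRINTS TO SYMMETRIC GENERATORS

**Proposition 5.5.** *Suppose $\mathcal H$ has a $(16q,n)$-fingerprint.*

1. *If $n\ge2^{16kq}$, a memoryless generator witnesses $D_k^{\rm fix}\ge q+1$.*
2. *If $n\ge2^{10k}$, then $D_k^{\rm res}\ge q+1$. If $n\ge9q^22^{10k}$, the generator can be memoryless.*

*Proof idea.* Try to answer every query from $E$. Most targets under $P$ are consistent with most of the learner's $k$ alternatives. Small atoms make these targets numerous, and the bound on $|E|$ limits how many such target sets can arise. Lemma 2.1 then supplies a target that beats every relevant query. Appendix B gives the proof.

Corollary 5.4 with $K=16q$ and Proposition 5.5 give the bounds on $\ell_{t^*}$ in Theorem 5.1. Appendix A proves the upper bounds and the inequality $d\le2q$.

The transition can be abrupt. The class of $n$ singletons has an $(n,n)$-fingerprint, consisting of the negative examples and the uniform distribution. Hence $D_k^{\rm res}>n/16$ for $k\le\frac1{10}\log n$, whereas $D_k^{\rm res}\le8$ for $k\ge8\log n$. A constant number of extra bits per query lowers the cost from linear to constant.

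## 6 COUNTABLE CLASSES

Braverman et al. (2026) observed that their theorem fails for singletons on $\mathbb N$. We identify exactly when bounded complexity extends to a countable class. Let $\varphi(\mathcal H)$ be the least $t$ such that a deterministic learner can guarantee a finite version space after $t$ rejections with arbitrary counterexamples. Put $\varphi=\infty$ if there is no such $t$.

**Theorem 6.1 (Randomized learning of countable classes).** *Every countable class satisfies*

$$R^{\rm fix}\le R^{\rm res}\le\varphi+2(d+1).$$

*If $R^{\rm fix}\le q$ for an integer $q$, even for memoryless generators alone, then $d\le2q$ and $\varphi\le t^*$. In particular, either randomized complexity is finite if and only if both $d$ and $\varphi$ are finite.*

*Proof idea.* Use Lemma 5.3 with $L=\infty$. Enumerate the class and let later concepts beat earlier ones. Most of a learner's initial runs stay within a finite set of queries, and the hard measure gives finite sets no mass. Appendix C gives the proof.

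## 7 ORDER MIXTURES ARE POLYNOMIALLY AS HARD

An *order mixture* draws a fresh enumeration of $\mathcal X$ from a fixed known distribution in each round and returns the first disagreement. Let $D^{\rm ord}(\mathcal H)$ be the deterministic reselection complexity with the supremum restricted to these generators.

**Theorem 7.1.** *For every finite class, with $q=\lceil D^{\rm ord}(\mathcal H)\rceil$,*

$$q\le\mathrm{EQ}(\mathcal H)=O\big(dq^2\log(2q)\big)=O\big(q^4\log(2q)\big).$$

*Proof idea.* The cyclic mixture of Anonymous (2026) can be placed on any minimal blocking set. This bounds the size of such sets by $O(q^2)$, and Corollary 5.4 applies. Appendix D gives the proof.

Consequently, every superpolynomial query lower bound for proper learning of finite binary classes in Angluin's model transfers to deterministic learning against order mixtures under reselection.

## 8 RELATED WORK

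**Symmetric generators.** The model, the randomized $\Theta(d)$ theorem, and Lemmas A.1 and A.2 are due to Braverman et al. (2026). The closest work is Anonymous (2026). It proves the singleton separations and the $2\log|\mathcal H|+O(1)$ upper bound used in Theorem 4.1. The use of tournaments as generators and the cyclic successor argument come from that paper. Our contribution is to characterize the complexity of every class and to quantify the randomness it needs. For random counterexamples, deterministic learners were given by Angluin and Dohrn (2017), Bhatia (2021), and Chase, Freitag, and Reyzin (2023). The last work also treats countable classes when the target is random.

**Adversarial queries.** Approximate fingerprints are due to Angluin (1990), with a converse by Gavaldà (1993). Minimal blocking sets underlie the strong consistency dimension (Balcázar et al., 2002) and the hollow star and dual Helly numbers (Bousquet et al., 2020). Hanneke, Livni, and Moran (2021) proved an $O(dK\log K)$ query bound for dual Helly number $K$, using weighted families of version spaces. Our capacity is a dual form of that weighting idea, and the case $L=1$ recovers their bound for finite classes and proper queries. The atom constraint, which connects list size to a hard distribution, is the addition needed here.

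**Sparse randomness.** The sampling steps in Appendix A follow Newman (1991) and Althöfer (1994). Random games requiring logarithmic support appear in Feder, Nazerzadeh, and Saberi (2007).

## 9 CONCLUSION

The deterministic cost of learning from symmetric counterexamples can be read from the adversarial list profile $\ell_t$. Under reselection it is the time at which the profile reaches zero. With a fixed target it is, up to a constant factor, the time at which the profile falls to $2^t$. Random bits raise the affordable list size doubly exponentially.

Two questions remain. Do Theorems 3.1 and 4.1 hold within constant factors for memoryless generators? Can the exponent four in Theorem 7.1 be lowered to two, which singletons show to be necessary? We also make no claim that the factor $d\log q$ in Sections 5 and 6 is optimal.

## A UPPER BOUNDS AND THE DIMENSION BOUND

We include the two arguments of Braverman et al. (2026) that we need, with explicit constants. Call a round *successful* if the query is accepted or the dimension of the version space drops. A run ends within $d+1$ successes.

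**Lemma A.1.** *After any history with finite version space $V$, some distribution of queries in $V$ succeeds with probability at least $1/2$ against every $c\in V$.*

*Proof.* Let $a(h,c)$ be the success probability, so $a(h,h)=1$. For $h\ne c$, the returned point has the same law in both directions and separates $h$ from $c$. At least one side has smaller dimension, so $a(h,c)+a(c,h)\ge1$. Against any distribution of targets, drawing the query from that same distribution succeeds with probability at least $1/2$. Apply the minimax theorem. □

**Lemma A.2.** *For every finite $d'\le d$, a memoryless symmetric generator forces $\mathbb EQ\ge d'/2$ on every randomized learner, for some fixed target.*

*Proof.* Fix a shattered tree of depth $d'$. Return the point at which the paths of the query and target diverge, or the first disagreement if the paths coincide. Choose one concept for each path and draw the target uniformly among them. Expose its path one bit at a time, only as far as needed to answer each query. Each new bit ends the round's exposure with probability at least $1/2$. A round therefore exposes at most two bits in conditional expectation. Acceptance requires all $d'$ bits, so $d'\le2\mathbb EQ$. □

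*Upper bound in Theorem 5.1(1).* First use $t$ queries to reach a version space $V$ with $|V|\le\ell_t$, unless accepted earlier. From there, consider the learner that applies Lemma A.1 in every round. Its remaining query count $Q'$ is stochastically dominated by a sum of $d+1$ independent geometric variables of mean two. Hence $\mathbb E(4/3)^{Q'}\le2^{d+1}$ for each target.

Fixing this learner's coins $\omega$ gives a deterministic learner. Let $q_c(\omega)$ be its expected remaining cost against $c$. For independent $\omega_1,\dots,\omega_k$, Jensen's inequality gives

$$\mathbb E\sum_{c\in V}(4/3)^{\sum_jq_c(\omega_j)}\le|V|\,2^{k(d+1)}.$$

Fix coins for which the sum is at most this bound. Since $1/\log(4/3)<3$, every $c\in V$ satisfies

$$\frac1k\sum_jq_c(\omega_j)\le3(d+1)+\frac3k\log|V|.$$

Make this choice separately for each transcript of the first phase. The $j$th deterministic strategy uses the corresponding $\omega_j$. □

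*Upper bound in Theorem 5.1(2).* After $t$ queries, every version space $V$ has at most $2^{k/8}$ members. At each later history, draw $k$ hypotheses independently from the distribution of Lemma A.1. By Hoeffding's inequality, their average success probability against a given target is below $1/4$ with probability at most $e^{-k/8}$. Since $|V|e^{-k/8}<1$, some $k$-tuple succeeds with probability at least $1/4$ against every target. Using such tuples costs at most $4(d+1)$ further queries in expectation. □

## B PROOF OF PROPOSITION 5.5

Let $(E,P)$ be the fingerprint, and put $K=16q$ and $T=2q$. For each $h$, fix an example $e(h)\in E$ that it violates. It suffices to force $T$ rejections with probability at least $1/2$, since then $\mathbb EQ\ge1+T/2=q+1$.

### B.1 FIXED TARGETS

Put $m=kT\ge2$. For each $k\times T$ array of examples from $E$, let $B$ be the set of concepts that satisfy every entry in at least half of the rows. Under $P$, the expected fraction of rows with a violated entry is at most $T/K=1/8$. Markov's inequality gives $P(B)\ge3/4$, so $|B|\ge n/2$. There are at most $n^m$ arrays, and

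$$(12m^22^m)^2\le2^{8m}=2^{16kq}\le n.$$

By (2), Lemma 2.1 applies with $r=m$. The resulting tournament and the assignment $e(\cdot)$ define a memoryless generator.

Given $k$ deterministic strategies, simulate each for $T$ rounds, answering $h$ with $e(h)$. The answers form an array. Its set $B$ contains a concept $c$ that beats all of the at most $m$ simulated queries. Fix the target $c$. By (1), at least half of the strategies reproduce their simulations and are rejected $T$ times.

### B.2 RESELECTED TARGETS

For a query sequence $\sigma$ of length below $T$, let $V_\sigma$ consist of the concepts satisfying $e(h)$ for every $h$ in $\sigma$. Then $P(V_\sigma)\ge7/8$.

For each $k$-tuple from $E$, let $B$ consist of the members of $V_\sigma$ that violate at most a $4/K$ fraction of its entries. Markov's inequality gives $P(B)\ge7/8-1/4$, so $|B|\ge n/2$. There are at most $n^k$ tuples, and $(12k^22^k)^2\le2^{10k}\le n$. Apply Lemma 2.1 with $r=m=k$, and use the resulting tournament generator after queries $\sigma$. At longer histories use any symmetric rule.

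Suppose every query $h$ so far has received $e(h)$, so that the version space is $V_\sigma$. The environment knows the learner's next tuple $(h_1,\dots,h_k)$. It takes the set $B$ belonging to $(e(h_1),\dots,e(h_k))$ and selects a target in $B$ that beats every $h_j$. By (1), the sampled query $h_j$ receives $e(h_j)$ with probability at least $1-4/K$. This continues for $T$ rounds with probability at least $1-4T/K=1/2$.

For a memoryless generator, apply Lemma 2.1 to all these sets $B$ at once. There are at most $1+n^{T-1}\le n^T$ distinct sets $V_\sigma$, so we may take $r=k+T\le3qk$ and $m=k$. Condition (2) then follows from $n\ge9q^22^{10k}$. □

## C PROOF OF THEOREM 6.1

A fixed target is a special case of reselection. For the upper bound, reach a finite version space and then apply Lemma A.1 in every round.

Now assume that the randomized fixed-target complexity is at most $q$ for every memoryless symmetric generator. Lemma A.2 gives $d\le2q$. Suppose $\varphi>t^*$. Apply Lemma 5.3 with $K=16q$ and $L=\infty$. It gives a finitely additive probability $P$ that vanishes on finite sets. It also gives, for each $h$, an example $e(h)$ that $h$ violates and that is violated with $P$-probability at most $1/K$.

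Enumerate $\mathcal H$, let later concepts beat earlier ones, and form the memoryless tournament generator. Simulate any randomized learner for $T=2q$ rounds, answering $h$ with $e(h)$. This gives a distribution $p$ on the countable set $\mathcal H^T$. Choose a finite set $\Sigma$ of sequences with $p(\Sigma)\ge3/4$.

For $\sigma\in\Sigma$, let $A_\sigma$ consist of the concepts that beat every query in $\sigma$ and satisfy every answer. The first requirement excludes only finitely many concepts, so $P(A_\sigma)\ge1-T/K=7/8$. Finite additivity gives

$$\int\sum_{\sigma\in\Sigma}p(\sigma)\mathbf 1_{A_\sigma}\,dP\ \ge\ \frac34\cdot\frac78\ >\ \frac12.$$

The integrand is a simple function, so it exceeds $1/2$ at some concept $c$. By (1), the real run against $c$ follows the simulation with probability greater than $1/2$. Every learner therefore has worst-case cost at least $q+1$ against this generator, a contradiction. □

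## D PROOF OF THEOREM 7.1

The inequality $q\le\mathrm{EQ}(\mathcal H)$ is immediate. We next show that every minimal blocking set has fewer than $6q^2$ members.

Suppose $E=\{e_i:i\in\mathbb Z_s\}$ is a minimal blocking set with $s\ge6q^2$ and witnesses $c_i$. Its points $x_i$ are distinct, since two opposite labels at one point would already be blocking. Let the mixture list the $x_i$ in a uniformly random cyclic rotation, followed by the other points. Call $i$ *live* if $e_i$ has not been returned.

Consider a round $u\le T=2q$ in which all earlier answers came from $E$. At most $u-1$ indices are not live, and the witness of each live index is a legal target. Let $J\ne\varnothing$ index the members of $E$ violated by the next query.

- If $|J|\ge2$ and $J$ contains a live index $i$, select $c_i$. Among the points of $E$, query and target disagree exactly on $J\setminus\{i\}$. The answer lies in $E$.
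- Otherwise, take $j\in J$ and let $i\ne j$ be the next live index in cyclic order. Then $i\notin J$, and its distance from $j$ is at most $u$. Select $c_i$. The disagreements among the points of $E$ are indexed by $J\cup\{i\}$. The answer lies in $E$ unless $x_i$ precedes $x_j$, which has probability at most $u/s$.

The first $T$ rounds are thus all rejections with probability at least $1-T(T+1)/(2s)\ge1/2$. This gives $D^{\rm ord}\ge q+1$, a contradiction.

Hence $\mathcal H$ has no fingerprint with $K=6q^2$. Corollary 5.4 with $L=1$ yields

$$\mathrm{EQ}(\mathcal H)\le12dq^2\ln(12q^2)+1.$$

It remains to bound $d$. Let $M_{\rm td}(\mathcal H,\pi)$ be the optimal deterministic mistake bound for predicting labels along a known enumeration $\pi$. Chase, Hanneke, Moran, and Shafer (2025) prove that, for every class of dimension $d$, some known finite sequence forces $\Omega(\sqrt d)$ mistakes. Deleting repetitions and appending the remaining points gives an enumeration with $M_{\rm td}(\mathcal H,\pi)=\Omega(\sqrt d)$. Theorem 5.6 of Anonymous (2026) states that the first-disagreement generator of $\pi$ forces at least $M_{\rm td}(\mathcal H,\pi)+1$ deterministic queries under reselection. A single order is an order mixture, so $d=O(q^2)$. □
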